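# A Trichotomy for Voluntary Participation in Federated Learning with Convex Losses and Strongly Monotone Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation survives only while its members prefer the shared model to local training. We determine when such voluntary participation is compatible with social welfare, measured as the total gain over local training. We study a general form of the opt-in game of Yi, Niu and Wei, with one federation and no payments. There are finitely many agent types, each with a convex coercive loss and a Lipschitz, strongly monotone update on $\mathbb R^d$. Each agent is an arbitrary translate of a type.

Exactly one of three cases occurs, according to how the updates behave on the regions where agents accept the model. If they are the loss gradients, up to a common matrix, some approximate equilibrium is optimal up to an additive constant. If they are instead the gradients of other functions that vanish on the boundaries of these regions, the asymptotic price of stability is finite and larger than one. In every remaining case there are arbitrarily large populations with linear optimal welfare in which every equilibrium has a bounded number of participants, even if mixing and a small fixed regret are allowed. In that case there are also populations of $m$ agents, with linear optimal welfare, on which myopic play exceeds a constant number of participants in only $O(\log m)$ stages, from any initial state.

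As consequences, averaging under a norm loss has a bounded price of stability if and only if the norm comes from an inner product. For fixed-design least squares, full-batch FedAvg with one local step is asymptotically efficient, while two local steps can make the price of stability infinite in dimension at least two.

## 1 Introduction

Federated learning (FL) lets many data owners train one model while their data stay local [McMahan et al., 2017]. Pooling reduces statistical error, but it also pulls the model away from each owner's own task. An agent who is free to leave weighs these two effects. Its decision then changes the model that everyone else is offered. This feedback can be severe: Yashwanth et al. [2026] report experiments in which standard training algorithms lose most of their rational clients.

Much of the work on incentives designs the payoffs or assumes that they have a favorable structure. Specifically, Alkarmi et al. [2026] compare payment rules for heterogeneous agents. Hasan [2026] uses allocation rules to obtain potential games for coalition formation. Maleki et al. [2026] couple training with a participation game and bound the communication cost when that game is strongly monotone.

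Another line of work takes the quality of the model as the only incentive. Donahue and Kleinberg [2021a,b] study stable coalitions and their efficiency, with errors averaged over a common prior on the agents' parameters. Yi, Niu and Wei [2025] instead fix the agents' data means and let each agent opt in or out. For evenly spaced means on a line, and under a uniqueness and parity assumption, they prove that the nontrivial equilibria are exactly the welfare maximizers. They also show that a myopic strategy reaches a neighborhood of an equilibrium. They leave open whether the agreement with the optimum is robust, and they name uneven data and more general costs as future work.

Related feedback has been studied outside FL. Dean et al. [2024] show that total risk is a potential when users and learners both reduce risk, and they deduce that the social optimum is stable under mild conditions. Repeatedly averaging the points near the current model is the mean shift procedure, which ascends a density estimate when the window is a Euclidean ball [Fukunaga and Hostetler, 1975; Cheng, 1995]. Gieczewski [2021] describes the drift of a one-dimensional policy in a club with free entry and exit. The potential arguments in this literature give sufficient conditions for good outcomes. They do not cover training rules that fail to minimize the losses by which agents judge the model, and FedAvg with local steps is such a rule [Pathak and Wainwright, 2020].

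In this paper we ask three questions about arbitrary populations: a) For which losses and training rules does some equilibrium attain the optimal welfare? b) For which does some equilibrium retain a constant fraction of it? c) When neither holds, what does myopic play do?

We answer these questions for finitely many types of convex coercive losses and Lipschitz, strongly monotone updates, translated arbitrarily (Assumption 1). Call such a system *aligned* if, up to one common matrix, each update is the gradient of a function that vanishes on the boundary of the agent's acceptance region. The condition is imposed only inside that region. Call the system *exact* if that function can be taken to be the agent's own gain from the model. The contributions are as follows.

- **A complete classification.** The asymptotic price of stability, defined through equilibria with vanishing regret, equals $1$ for exact systems. It lies strictly between $1$ and $\infty$ for the other aligned systems. For every non-aligned system, there are populations with linear optimal welfare whose equilibria all have bounded size (Theorem 1).
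- **Consequences for standard rules.** Averaging under a norm loss is aligned only for inner-product norms. In fixed-design least squares, FedAvg with one local step is exact. In dimension at least two, FedAvg with more local steps and FedProx can lose alignment under arbitrarily small differences in the design covariances (Corollaries 1 and 2).
- **A sharp bound for the original cost.** With arbitrary means in Euclidean space, the game of Yi, Niu and Wei has a pure Nash equilibrium with half of the optimal welfare, less a logarithmic term. Neither the factor nor the order of that term can be improved uniformly in the dimension (Theorem 2).
- **Unraveling under myopic play.** For every non-aligned system, there are populations of $m$ agents with linear optimal welfare on which every myopic trajectory exceeds a constant size in only $O(\log m)$ stages (Theorem 3).

The positive part of Theorem 1 adapts the potential arguments cited above. The main new results are the two converses, which show that the existence of such a potential is also necessary.

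## 2 Stage Game

### 2.1 Problem Formulation

A *system* consists of a dimension $d\ge1$ and finitely many types $\tau$. Each type has a local training cost $r_\tau>0$, a loss $\ell_\tau:\mathbb R^d\to[0,\infty)$ and an update $g_\tau:\mathbb R^d\to\mathbb R^d$. The system also specifies a statistical error term $v$.

A *population* is a set of $m\ge 1$ agents. Agent $i$ has a type $\tau_i$ and an ideal model $\mu_i\in\mathbb R^d$, and the $\mu_i$ are arbitrary. We write
$$r_i=r_{\tau_i},\qquad \ell_i(x)=\ell_{\tau_i}(x-\mu_i),\qquad g_i(x)=g_{\tau_i}(x-\mu_i).$$

Each agent opts in or out, and $\Omega$ denotes the participant set. If $\Omega\ne\emptyset$, training stops at the model $\theta(\Omega)$ where the participants' updates cancel:
$$\sum_{i\in\Omega}g_i(\theta(\Omega))=0 .$$
The cost of agent $i$ is
$$c_i(\Omega)=\begin{cases}v_i(\Omega)+\ell_i(\theta(\Omega)),& i\in\Omega,\\ r_i,& i\notin\Omega.\end{cases}$$

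The following assumption holds throughout.

**Assumption 1.** There are constants $0<\alpha\le L$ and $A>0$ with these properties.

1. Each $\ell_\tau$ is convex, $\ell_\tau(0)=0$, and $\ell_\tau(z)\to\infty$ as $|z|\to\infty$.
2. Each $g_\tau$ is $L$-Lipschitz, $g_\tau(0)=0$, and $\langle g_\tau(z)-g_\tau(z'),z-z'\rangle\ge\alpha|z-z'|^2$.
3. The term $v_i(\Omega)$ depends only on $\tau_i$ and the number of participants of each type. It satisfies $0\le v_i(\Omega)\le A/|\Omega|$ and $v_i(\{i\})=r_i$.

A continuous, strongly monotone map of $\mathbb R^d$ has exactly one zero, so $\theta(\Omega)$ is well defined. The game of Yi, Niu and Wei is the case of one type with $d=1$, $\ell(z)=|z|$, $g(z)=z$ and $v=r/|\Omega|$. Section 2.4 shows that least squares trained by FedAvg is another instance.

The *acceptance region* of a type and its *gain function* are
$$K_\tau=\{z:\ell_\tau(z)\le r_\tau\},\qquad G_\tau=(r_\tau-\ell_\tau)_+ .$$
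The set $K_\tau$ is compact and convex, with interior $\{\ell_\tau<r_\tau\}$. We write $B(x,R)$ for a closed Euclidean ball. Constants $c,C>0$ may change from line to line. They may depend on the system and on parameters already fixed, but never on the number of agents.

### 2.2 Nash Equilibrium

The gain of agent $i$ from opting in is
$$u_i(\Omega)=r_i-c_i(\Omega\cup\{i\}).$$
It does not depend on the agent's own action. A mixed profile is a vector $p\in[0,1]^m$ of independent participation probabilities, and we identify a set with its indicator vector. Put $|p|=\sum_ip_i$. For $p\neq0$, let $\theta(p)$ be the zero of $\sum_ip_ig_i$.

**Definition 1.** A profile $p$ is a *$\delta$-equilibrium* if $\mathbb E\,u_i(\Omega)\ge-\delta$ whenever $p_i>0$, and $\mathbb E\,u_i(\Omega)\le\delta$ whenever $p_i<1$.

Nash equilibria are the case $\delta=0$, and the empty set is always one. We first bound the influence of a single agent.

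**Lemma 1.** There are $R$ and $C$ such that $\{\ell_\tau\le r_\tau+1\}\subseteq B(0,R)$ for all $\tau$, and the following hold for all $p\neq0$, $\Omega\ne\emptyset$, $x$ and $i$.

(a) $|\theta(p)-x|\le\big|\sum_jp_jg_j(x)\big|\big/(\alpha|p|)$.

(b) $|\theta(\Omega\cup\{i\})-\theta(\Omega)|\le\frac{L}{\alpha|\Omega|}\min\{|\theta(\Omega)-\mu_i|,\ |\theta(\Omega\cup\{i\})-\mu_i|\}$.

(c) If $u_i(\Omega)\ge-1$, then $|\theta(\Omega)-\mu_i|\le\alpha R/L$.

(d) If $|\theta(\Omega)-\mu_i|\le R$, then $|u_i(\Omega)-r_i+\ell_i(\theta(\Omega))|\le C/|\Omega|$.

*Proof.* Part (a) is strong monotonicity. For (b), let $i\notin\Omega$. Apply (a) to $\Omega$ at $x=\theta(\Omega\cup\{i\})$, and to $\Omega\cup\{i\}$ at $x=\theta(\Omega)$. In both cases the sum is $\pm g_i(x)$.

Choose $R_0$ with $\{\ell_\tau\le r_\tau+1\}\subseteq B(0,R_0)$ for all $\tau$, and set $R=(L/\alpha)(1+L/\alpha)R_0$. If $u_i(\Omega)\ge-1$, then $|\theta(\Omega\cup\{i\})-\mu_i|\le R_0$, so (b) gives (c). Part (d) follows from (b), the bound on $v$, and the fact that convex functions are Lipschitz on bounded sets. ∎

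On a line, Yi, Niu and Wei show that the participants in an equilibrium are consecutive. The following notion plays that role here.

**Definition 2.** For $0\le\delta\le1$, a profile $p$ is a *$\delta$-window at $x$* if $p_i=1$ whenever $\ell_i(x)<r_i-\delta$, and $p_i=0$ whenever $\ell_i(x)>r_i+\delta$.

A window at $x$ involves only agents located in $B(x,R)$.

**Lemma 2.** For each $\delta\in(0,\frac12]$ there is $k_\delta\ge1$ such that every $\delta$-equilibrium $p$ with $|p|\ge k_\delta$ is a $2\delta$-window at $\theta(p)$. Conversely, a nonempty set $\Omega$ that is a $0$-window at $\theta(\Omega)$ is a $C/|\Omega|$-equilibrium.

*Proof.* The converse follows from Lemma 1(d). For the first claim, let $k=|p|\ge1$ and let $\Omega$ be the random participant set. Then $\Pr(\Omega\ne\emptyset)\ge1-e^{-k}>\frac12$.

Convexity and coercivity give $\ell_\tau(z)\ge c|z|-C$. Hence $\mathbb E|\theta(\Omega\cup\{i\})-\mu_i|=O(1)$ whenever $p_i>0$. By Lemma 1(b),
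$$\mathbb E\big[\,|\theta(\Omega)-\mu_i|\ \big|\ \Omega\ne\emptyset\,\big]=O(1).$$
By the triangle inequality, the set $\{\mu_i:p_i>0\}$ has diameter $O(1)$. By Lemma 1(a), the point $x=\theta(p)$ and all possible values of $\theta(\Omega)$ lie within $O(1)$ of this set.

The vector $\sum_{j\in\Omega}g_j(x)$ has mean zero and second moment $O(k)$. Chebyshev's inequality gives $\Pr(|\Omega|<k/2)\le4/k$. For an agent within distance $O(1)$ of $x$, the gain $u_i(\Omega)$ is bounded, so Lemma 1(a,b) yields
$$\mathbb E\,u_i(\Omega)=r_i-\ell_i(x)+O(k^{-1/2}).$$
This applies to every agent with $p_i>0$ or $\ell_i(x)<r_i$. The claim follows once the error is at most $\delta$. ∎

We enlarge $k_\delta$ so that $C/k_\delta\le\delta$ for the constant in Lemma 1(d).

Next we build populations whose windows can be computed. Their density is a periodic function of one coordinate, multiplied by a slowly decaying envelope. Fix $\xi\in\mathbb R^d$. For a family $f=(f_\tau)$ of functions on $\mathbb R^d$ and a family $h=(h_\tau)$ of real trigonometric polynomials, define
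$$[f,h](\varphi)=\sum_\tau\int_{K_\tau}f_\tau(z)\,h_\tau(\varphi-\xi\cdot z)\,dz,\qquad \varphi\in\mathbb R .$$

**Definition 3.** A *density* is a pair $(\xi,\lambda)$ in which every $\lambda_\tau$ is a strictly positive trigonometric polynomial. Its *step* $S(\varphi)\in\mathbb R^d$ and its *local welfare* $w(\varphi)$ are defined by
$$\big[g(\cdot+S(\varphi)),\lambda\big](\varphi)=0,\qquad w(\varphi)=\big[r-\ell(\cdot+S(\varphi)),\lambda\big](\varphi).$$

By strong monotonicity, $S$ and $w$ are well defined, continuous and $2\pi$-periodic.

For small $\eta>0$ and $D\ge1$, put
$$N(y)=\eta^{-d-1}\exp\big(\eta(D-|y|)_+\big).$$
The population $\mathcal P(\eta,D)$ has $\lfloor\eta^dN(y)\lambda_\tau(\xi\cdot y)\rfloor$ agents of type $\tau$ at each point $y\in\eta\mathbb Z^d\cap B(0,D+4R)$. For fixed $\eta$ and growing $D$, it has two immediate properties.

- **(P1)** It has $m=\Theta(e^{\eta D})$ agents, and at least $cm$ of them are at the origin.
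- **(P2)** Every ball of radius $2R$ disjoint from $B(0,D)$ contains at most $n_0$ agents, where $n_0$ does not depend on $D$.

Write $W(\Omega)=\sum_{i\in\Omega}(r_i-c_i(\Omega))$ for the total gain over local training.

**Lemma 3.** Fix a density and $\kappa>0$. For every sufficiently small $\delta>0$ there is $\eta>0$ such that the following holds for all $D\ge1$. If $|x|\le D+3R$ and $p$ is a $2\delta$-window at $x$ in $\mathcal P(\eta,D)$, then
$$|p|\ge k_\delta,\qquad|\theta(p)-x-S(\xi\cdot x)|\le\kappa .$$
If $p$ is a set $\Omega$, then also $|W(\Omega)/N(x)-w(\xi\cdot x)|\le\kappa$.

*Proof.* At a grid point $y\in B(x,R)$, the number of agents of type $\tau$ is $(1+O(\eta))\,\eta^dN(x)\lambda_\tau(\xi\cdot y)$. As $\delta\to0$, the compact sets $\{|\ell_\tau-r_\tau|\le2\delta\}$ shrink to the null sets $\partial K_\tau$. Riemann summation therefore gives, as $\eta,\delta\to0$,
$$\frac1{N(x)}\sum_ip_if_{\tau_i}(x-\mu_i)=[f,\lambda](\xi\cdot x)+o(1).$$
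The error is uniform in $D$, $x$ and $p$, and over families $f$ that are uniformly bounded and uniformly Lipschitz on $B(0,R)$.

Taking $f=1$ shows that $|p|/N(x)$ stays between two positive constants. Taking $f=g(\cdot+S(\xi\cdot x))$ and using Lemma 1(a) gives $\theta(p)=x+S(\xi\cdot x)+o(1)$. Taking $f=r-\ell(\cdot+S(\xi\cdot x))$ then gives the welfare estimate, since the statistical errors sum to at most $A=o(N(x))$. Finally, once $\delta$ is fixed, a small enough $\eta$ ensures $|p|\ge c\eta^{-d-1}\ge k_\delta$. ∎

We will mostly use small perturbations of a constant density. A *wave* is a pair $(\xi,h)$ in which each $h_\tau$ is a real linear combination of $\cos\varphi$, $\sin\varphi$, $\cos2\varphi$ and $\sin2\varphi$. Its *drift* is $V=[g,h]$.

**Lemma 4.** Suppose that $\int_{K_\tau}g_\tau=0$ for all $\tau$. Then the matrix $J=\sum_\tau\int_{K_\tau}Dg_\tau$ is invertible, where $Dg_\tau$ is the almost-everywhere derivative. Given a wave and small $\varepsilon>0$, the density $\lambda=1+\varepsilon h$ has $S(\varphi)=0$ if and only if $V(\varphi)=0$. Moreover, uniformly in $\varphi$,
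$$S=-\varepsilon J^{-1}V+o(\varepsilon),\qquad w=\sum_\tau\int G_\tau+\varepsilon\,[G,h]+o(\varepsilon).$$

*Proof.* For a locally Lipschitz $f$, the map $s\mapsto\int_{K_\tau}f(z+s)\,dz$ is $C^1$, and its derivative at $0$ is $\int_{K_\tau}Df$. Strong monotonicity gives $\langle Jy,y\rangle\ge c|y|^2$, so $J$ is invertible.

We have $[g,\lambda]=\varepsilon V$. This proves the claim about zeros and, by strong monotonicity, gives $S=O(\varepsilon)$. The equation defining $S$ then reads $JS+\varepsilon V=o(\varepsilon)$.

Since $G_\tau$ is Lipschitz and compactly supported, $\int_{K_\tau}\nabla\ell_\tau=-\int\nabla G_\tau=0$. Thus the shift by $S$ changes $w$ by only $o(\varepsilon)$. ∎

### 2.3 Social Welfare Maximization

The function $W$ is utilitarian welfare, normalized to vanish when everyone trains locally. Let $\mathrm{OPT}=\max_\Omega W(\Omega)$. The *asymptotic price of stability* of a system is
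$$\mathrm{PoS}=\lim_{\delta\downarrow0}\ \limsup_{\mathrm{OPT}\to\infty}\ \frac{\mathrm{OPT}}{\max\{W(\Omega):\Omega\text{ is a pure }\delta\text{-equilibrium}\}} .$$
The limit superior runs over all populations, and a zero denominator gives $\infty$.

**Definition 4.** A system is *aligned* if there are an invertible matrix $M$ and Lipschitz functions $U_\tau:\mathbb R^d\to\mathbb R$ such that, for every type,
$$g_\tau=-M\nabla U_\tau\ \text{ on }\operatorname{int}K_\tau,\qquad U_\tau=0\ \text{ outside }\operatorname{int}K_\tau .$$
It is *exact* if one can take $U_\tau=G_\tau$ for every type.

Charles and Rush [2022] study when the FedAvg update is a gradient field. Alignment is a different condition. It involves the boundary of the acceptance region, and it can fail even when every $g_\tau$ is the gradient of a quadratic.

**Lemma 5.** In an aligned system, $M$ and $U$ can be chosen so that $c_1G_\tau\le U_\tau\le c_2G_\tau$ for all $\tau$, with $c_1,c_2>0$.

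*Proof.* Integration by parts gives
$$0<\int_{K_\tau}\langle g_\tau(z),z\rangle\,dz=\operatorname{tr}M\int U_\tau .$$
After replacing $(M,U)$ by $(-M,-U)$ if necessary, every $\int U_\tau$ is positive.

We now drop the subscript. The only critical point of $U$ in $\operatorname{int}K$ is $0$, so $U$ attains its positive maximum there. If $U\le0$ at an interior point, then $U$ would also have an interior minimum, which is impossible. Hence $U>0$ on $\operatorname{int}K$.

We show that $G$ and $U$ are both comparable to $\operatorname{dist}(z,\partial K)$ on $K$. The upper bounds follow from the Lipschitz property. For the lower bound on $G$, write $z=sy$ with $y\in\partial K$ and $0\le s\le1$. Convexity gives $G(z)\ge(1-s)r\ge(r/R)\operatorname{dist}(z,\partial K)$.

The lower bound on $U$ is clear where $U>U(0)/2$. The remaining interior points are bounded away from $0$, so $|\nabla U|\ge c$ there. The steepest descent curve from such a point $z$ therefore reaches $\partial K$ within length $U(z)/c$. ∎

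The next two lemmas are the core of the paper. Define
$$\hat f_\tau(\xi)=\int_{K_\tau}f_\tau(z)e^{-\mathrm i\xi\cdot z}\,dz ,$$
which is a real-analytic function of $\xi$. For $\zeta\in\mathbb C$, a term $\operatorname{Re}(\zeta e^{\mathrm ij\varphi})$ in $h_\tau$ contributes
$$\operatorname{Re}\big(\zeta e^{\mathrm ij\varphi}\hat f_\tau(j\xi)\big)\tag{1}$$
to $[f,h](\varphi)$. Both proofs compare the frequencies $\xi$ and $2\xi$ and then halve $\xi$ repeatedly.

**Lemma 6.** Suppose that $\int_{K_\tau}g_\tau=0$ for all $\tau$ and that the system is not aligned. Then some wave has a drift with no zero.

*Proof.* Assume that the drift of every wave has a zero. We show that the system is aligned.

First take a wave with a single term. By (1), the real and imaginary parts of $\hat g_\tau(\xi)$ are linearly dependent. Thus each $\hat g_\tau(\xi)$ is a complex multiple of a real vector.

Suppose that $\hat g_\sigma(\xi)$ and $\hat g_\tau(2\xi)$ were linearly independent over $\mathbb C$, where $\sigma=\tau$ is allowed. By (1), a first harmonic in $h_\sigma$ and a second harmonic in $h_\tau$ would produce
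$$V(\varphi)=y\sin\varphi+y'\cos2\varphi$$
with linearly independent $y,y'\in\mathbb R^d$. This drift has no zero, because $\cos2\varphi=1$ whenever $\sin\varphi=0$. Hence
$$\hat g_\sigma(\xi)\text{ and }\hat g_\tau(2\xi)\text{ are linearly dependent for all }\sigma,\tau,\xi .\tag{2}$$

Fix $\sigma$ and put $M=\int_{K_\sigma}g_\sigma(z)z^\top dz$. Its trace is positive, so $M\ne0$. Since $\hat g_\sigma(0)=0$,
$$2^j\hat g_\sigma(2^{-j}\xi)\to-\mathrm iM\xi\qquad\text{as }j\to\infty .$$
The zero set of a nonzero analytic function is null. So for almost every $\xi$, the vector $M\xi$ and all the vectors $\hat g_\sigma(2^{-j}\xi)$, $j\ge1$, are nonzero. By (2), the latter all span one complex line, which must be $\mathbb C\,M\xi$. One more use of (2) gives
$$\hat g_\tau(\xi)\in\mathbb C\,M\xi\qquad\text{for every }\tau\text{ and almost every }\xi .\tag{3}$$

The matrix $M$ is invertible. Otherwise some real $y\ne0$ is orthogonal to its range. By (3) and Fourier uniqueness, $\langle y,g_\sigma\rangle$ would vanish on $K_\sigma$. This contradicts $\langle g_\sigma(sy),sy\rangle>0$ for small $s>0$.

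By (3), the Fourier transform of the bounded field $M^{-1}g_\tau\mathbf 1_{K_\tau}$ is parallel to $\xi$. The field is therefore curl-free on $\mathbb R^d$ in the sense of distributions. By the Poincaré lemma it equals $-\nabla U_\tau$ for a Lipschitz function $U_\tau$.

Finally, $U_\tau$ is constant outside $K_\tau$. For $d\ge2$ this holds because the complement is connected, and for $d=1$ it follows from $\int_{K_\tau}g_\tau=0$. Subtracting that constant shows that the system is aligned. ∎

**Lemma 7.** Suppose that the system is aligned but not exact. Then there is a wave with $V(0)\ne0$ for which $[G,h]$ attains its maximum only at $\varphi\equiv0\pmod{2\pi}$.

*Proof.* Take $U$ as in Lemma 5. Integration by parts gives $V=-M\xi\,[U,h]'$. Assume that no such wave exists.

Fix a type $\sigma$ and any $\xi\ne0$ with $\hat G_\sigma(\xi)\ne0$. By (1), there is a wave $(\xi,h^0)$ with $[G,h^0]=\cos\varphi$. Let $(\xi,h)$ be any wave with $[G,h]'(0)=0$. For all small $|s|$, the function $[G,h^0+sh]$ has its unique maximum at $0$. Our assumption then forces $[U,h^0+sh]'(0)=0$ for all small $|s|$, and so $[U,h]'(0)=0$.

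It follows that the linear functional $h\mapsto[U,h]'(0)$ is a real multiple $b(\xi)$ of the functional $h\mapsto[G,h]'(0)$. By (1),
$$\hat U_\tau(j\xi)=b(\xi)\,\hat G_\tau(j\xi)\qquad\text{for all }\tau\text{ and }j=1,2 .$$
For almost every $\xi$, all the numbers $\hat G_\sigma(2^{-j}\xi)$, $j\ge0$, are nonzero. For such $\xi$,
$$b(\xi)=b(\xi/2)=b(\xi/4)=\dots=\hat U_\sigma(0)/\hat G_\sigma(0)=:b>0 .$$
Hence $U_\tau=bG_\tau$ for every $\tau$. The system is then exact with the matrix $bM$, a contradiction. ∎

We can now classify all systems.

**Theorem 1.** Fix a system satisfying Assumption 1. All constants below depend only on the system.

1. If the system is aligned, there is $\rho>0$ such that every population has a nonempty set $\Omega$ that is a $C/|\Omega|$-equilibrium and satisfies $W(\Omega)\ge\rho\,\mathrm{OPT}-A$. If the system is exact, one can take $\rho=1$.
2. If it is aligned but not exact, there are $\delta>0$, $\rho'<1$ and arbitrarily large populations with $\mathrm{OPT}\ge cm$ in which every pure $\delta$-equilibrium has $W\le\rho'\,\mathrm{OPT}$.
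3. If it is not aligned, there are $\delta>0$ and arbitrarily large populations with $\mathrm{OPT}\ge cm$ in which every $\delta$-equilibrium, pure or mixed, has at most $C$ participants in expectation.

Consequently, $\mathrm{PoS}=1$ if and only if the system is exact, and $\mathrm{PoS}<\infty$ if and only if it is aligned.

*Proof.* **Case (I): aligned systems.** Take $U$ as in Lemma 5. Let $x$ maximize $P(x)=\sum_iU_{\tau_i}(x-\mu_i)$, and put $\Omega=\{i:\ell_i(x)<r_i\}$. This set is nonempty because $P(x)>0$.

The partial sum of $P$ over $\Omega$ is at most $P$ everywhere, equals $P$ at $x$, and is differentiable at $x$. Its gradient therefore vanishes at $x$, which means that $\theta(\Omega)=x$. By Lemma 2, $\Omega$ is a $C/|\Omega|$-equilibrium. Moreover,
$$W(\Omega)+A\ge\sum_iG_{\tau_i}(x-\mu_i)\ge\frac{P(x)}{c_2}\ge\frac{c_1}{c_2}\max_y\sum_iG_{\tau_i}(y-\mu_i)\ge\frac{c_1}{c_2}\,\mathrm{OPT}.$$
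In an exact system we may take $c_1=c_2=1$.

**A common step for the other cases.** Given a density and $\kappa>0$, take $\delta$ and $\eta$ from Lemma 3 and consider $\mathcal P(\eta,D)$ for large $D$. The agents at the origin can form a federation whose model is $0$. By (P1), $\mathrm{OPT}\ge cm$.

Let $p$ be a $\delta$-equilibrium with $|p|>C_0:=\max\{k_\delta,n_0\}$. By Lemma 2, it is a $2\delta$-window at $x=\theta(p)$. By (P2), $|x|\le D+2R$. Lemma 3 now gives
$$|S(\xi\cdot x)|\le\kappa .\tag{4}$$

**Case (II): aligned but not exact.** Alignment implies $\int_{K_\tau}g_\tau=0$ for all $\tau$. Take the wave of Lemma 7 and put $\lambda=1+\varepsilon h$. On the zero set of $V$, which is compact modulo $2\pi$, the function $[G,h]$ is strictly below its value at $0$. By Lemma 4, we can fix $\varepsilon$ so small that $w(0)>0$ and $w(\varphi)<w(0)$ at every zero of $S$.

By compactness, there is $\kappa\in(0,w(0)/3)$ such that
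$$|S(\varphi)|\le\kappa\quad\Longrightarrow\quad w(\varphi)\le w(0)-3\kappa .$$
Lemma 3, applied to a window at the origin, gives $\mathrm{OPT}\ge N(0)(w(0)-\kappa)$. By (4), Lemma 3 and $N(x)\le N(0)$, every pure $\delta$-equilibrium with more than $C_0$ members has $W\le N(0)(w(0)-2\kappa)$. Smaller equilibria have bounded welfare. The claim follows for large $D$, with $\rho'=(w(0)-2\kappa)/(w(0)-\kappa)$.

**Case (III): not aligned.** We first find a density whose step has no zero. If some $\int_{K_\tau}g_\tau$ is nonzero, choose positive constants $\lambda_\tau$ with $\sum_\tau\lambda_\tau\int_{K_\tau}g_\tau\ne0$. Then $S$ is a nonzero constant. Otherwise, Lemmas 6 and 4 provide the density.

Choose $\kappa<\min|S|$. Then (4) is impossible, so every $\delta$-equilibrium has $|p|\le C_0$.

The statements about $\mathrm{PoS}$ follow from $W(\Omega)\le|\Omega|\max_\tau r_\tau$. In particular, the regret $C/|\Omega|$ in part 1 tends to zero as $\mathrm{OPT}\to\infty$. ∎

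In part 3, a constant fraction of the agents have the same ideal model, and each of them would gain by federating with the others. Their federation is unstable because it attracts neighbors, whose updates move the model. The same thing happens at every location where many agents would accept the model.

### 2.4 Averaging and Federated Averaging

Alignment is easy to test for the standard training rules.

**Corollary 1.** Consider one type with the averaging rule $g(z)=z$. The price of stability is finite if and only if $K$ is an ellipsoid centered at the origin. In particular, let $\ell$ be a norm. Then $1<\mathrm{PoS}<\infty$ if the norm comes from an inner product, and $\mathrm{PoS}=\infty$ otherwise.

*Proof.* If $K=\{z:z^\top Qz\le1\}$ with $Q$ positive definite, take $U=(1-z^\top Qz)_+$ and $M=Q^{-1}/2$. Conversely, $\nabla U=-M^{-1}z$ forces $U(z)=U(0)-\frac12z^\top M^{-1}z$ on $K$. By Lemma 5 we may assume $U(0)>0$. Since $U$ vanishes on $\partial K$, the set $K$ is a centered ellipsoid. Finally, a norm is not differentiable at $0$, so a system with a norm loss is never exact. ∎

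Now consider linear regression with fixed designs. An agent of type $\tau$ has $n$ samples whose design has a positive definite second-moment matrix $\Sigma_\tau$. Its true parameter is $\mu_i$, and the label noises are independent and centered, with variance $\nu>0$. Its cost is the expected excess risk under its own design, so $\ell_\tau(z)=z^\top\Sigma_\tau z$. Its local least-squares estimate $\hat\mu_i$ has mean $\mu_i$, covariance $(\nu/n)\Sigma_\tau^{-1}$ and cost $r=\nu d/n$.

In each algorithm below, a client moves the model from $x$ to $x-Q_\tau(x-\hat\mu_i)$, where $Q_\tau=\Sigma_\tau\,q(\Sigma_\tau)$, and the server averages the results.

| Algorithm | $q(y)$ |
|---|---|
| FedAvg with $s$ full-batch local steps of size $0<\gamma<1/\max_\tau\lVert\Sigma_\tau\rVert$ | $\gamma\sum_{j=0}^{s-1}(1-\gamma y)^j$ |
| FedProx [Li et al., 2020] with exact proximal steps of size $\gamma>0$ | $\gamma/(1+\gamma y)$ |
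| Averaging of the local estimates | $1/y$ |

The eigenvalues of $Q_\tau$ lie in $(0,1]$. Training therefore converges to $Q_\Omega^{-1}\sum_{j\in\Omega}Q_{\tau_j}\hat\mu_j$, where $Q_\Omega=\sum_{j\in\Omega}Q_{\tau_j}$. These fixed points are well known [Pathak and Wainwright, 2020].

The bias–variance decomposition of the limiting model gives exactly our cost, with $g_\tau(z)=Q_\tau z$ and
$$v_i(\Omega)=\frac\nu n\sum_{j\in\Omega}\operatorname{tr}\big(\Sigma_{\tau_i}Q_\Omega^{-1}Q_{\tau_j}\Sigma_{\tau_j}^{-1}Q_{\tau_j}Q_\Omega^{-1}\big).$$
This term is $O(1/|\Omega|)$ and equals $r$ for a single participant, so Assumption 1 holds.

**Corollary 2.** This regression system is aligned if and only if the matrices $q(\Sigma_\tau)$ are proportional to one another. It is exact if and only if they are equal. Thus FedAvg with one local step always has $\mathrm{PoS}=1$.

Suppose instead that $\Sigma_1=I$ and that $\Sigma_2$ is not a multiple of $I$, so that $d\ge2$. Then $\mathrm{PoS}=\infty$ for FedAvg with any $s\ge2$, for FedProx, and for averaging of the local estimates.

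*Proof.* If the system is aligned, each $U_\tau$ is a constant minus a quadratic form on the ellipsoid $K_\tau$, and it vanishes on the boundary. Hence $U_\tau=b_\tau G_\tau$ for some scalar $b_\tau$. For functions of this form, the alignment equation reads $q(\Sigma_\tau)=2b_\tau M$. This proves both characterizations.

For one local step, $q$ is constant. In the other cases $q$ is strictly decreasing on the relevant range, so $q(\Sigma_2)$ is not a multiple of $I$. ∎

For the original cost of Yi, Niu and Wei, we can use exact equilibria and find the best dimension-free constant. We rescale so that $r=1$, and write $H_m=\sum_{j=1}^m1/j$. The harmonic potential and the harmonic example below follow the pattern of Anshelevich et al. [2008].

**Theorem 2.** Let $\ell(z)=|z|$ be the Euclidean norm, $g(z)=z$, $r=1$ and $v=1/|\Omega|$. In every dimension, every population has a pure Nash equilibrium with
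$$W\ge\tfrac12\,(\mathrm{OPT}-H_m).$$
When the dimension may grow with $m$, both losses are necessary.

1. For every $\varepsilon>0$, there are arbitrarily large populations with $\mathrm{OPT}\ge c_\varepsilon m$ whose pure Nash equilibria all have $W\le(\frac12+\varepsilon)\mathrm{OPT}$.
2. For every $m$, there is a population with $\mathrm{OPT}\ge H_m/4-1$ whose pure Nash equilibria all have $W=0$.

*Proof.* Define
$$F(\Omega)=\sum_{i\in\Omega}\big(1-|\mu_i-\theta(\Omega)|^2\big),\qquad\Phi(\Omega)=F(\Omega)-H_{|\Omega|}.$$
Let $|\Omega|=k\ge1$, and let $i\notin\Omega$ be at distance $y$ from $\theta(\Omega)$. Then
$$u_i(\Omega)=\frac k{k+1}(1-y),\qquad\Phi(\Omega\cup\{i\})-\Phi(\Omega)=\frac k{k+1}(1-y^2).$$
These quantities have the same sign, and both vanish when $k=0$. Every maximizer of $\Phi$ is therefore a Nash equilibrium. Since singletons tie with the empty set, there is a nonempty maximizer $\Omega$.

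Let $x$ be the model of a nonempty optimal set, and put $T=\{i:|\mu_i-x|\le1\}$. The mean minimizes the sum of squared distances, so
$$F(T)\ge\sum_{i\in T}(1-|\mu_i-x|^2)\ge\sum_{i\in T}(1-|\mu_i-x|)\ge\mathrm{OPT}+1 .$$
Hence $F(\Omega)\ge\Phi(T)+1\ge\mathrm{OPT}+2-H_m$. The inequality $1-y\ge(1-y^2)/2$ gives $W(\Omega)\ge F(\Omega)/2-1$, which proves the bound.

**Case (I): the factor $\frac12$.** Fix $b\in(0,\frac12)$ and orthonormal vectors $e_0,e_1,\dots$. Let
$$f(y)=\frac{3(y+b)^2}{4b^3}\,\mathbf 1_{[-b,1]}(y).$$
Put $n$ agents at the origin, so that $\mathrm{OPT}\ge n-1$. Add $O(n)$ agents at the points $y_je_0+\sqrt{1-b^2}\,e_j$, $j\ge1$. Choose $y_j\in[-b,1]$ so that their counting measure, divided by $n$, converges weakly to $f(y)\,dy$.

An equilibrium with fewer than $n/2$ members has $W\le n/2$. Consider any sequence of larger equilibria as $n\to\infty$. The component of the model orthogonal to $e_0$ has squared norm at most $2/n$. Along a subsequence, the $e_0$-coordinate converges to some $x\in[-b,1]$.

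The squared distance from agent $j$ to the model is $1-b^2+(y_j-x)^2+o(1)$. So, with $o(n)$ exceptions, the added agents who participate are those with $|y_j-x|<b$.

Suppose that $x\le1-b$. Then all agents at the origin participate. Since the model is the mean of the participants,
$$x=\int_{-b}^b s\,f(x+s)\,ds .$$
For $x<0$ the right side is nonnegative, because $f$ is nondecreasing on $(-\infty,1]$. For $0\le x\le1-b$ it equals $x+b$. Both are contradictions, so $x>1-b$.

The agents at the origin thus contribute at most $(b+o(1))n$ to $W$. An added agent contributes at most
$$\frac{(b^2-(y_j-x)^2)_+}{1+\sqrt{1-b^2}}+o(1).$$
Since $\int(b^2-s^2)_+\,ds=4b^3/3$ and $f\le3(1+b)^2/(4b^3)$,
$$\limsup\frac Wn\le b+\frac{(1+b)^2}{1+\sqrt{1-b^2}} .$$
The right side tends to $\frac12$ as $b\to0$.

**Case (II): the logarithm.** Take $\mu_i=\sqrt{1-1/(2i)}\;e_i$ for $i=1,\dots,m$. In a set of size $k\ge2$, consider the member with the largest index. Its squared distance from the mean of the others is at least $1-\frac1{2k}+\frac1{2(k-1)}>1$, so it prefers to leave. Every pure equilibrium therefore has at most one member and $W=0$. The full population has $F\ge\sum_i(1-|\mu_i|^2)=H_m/2$, so its welfare is at least $H_m/4-1$. ∎

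**Remark 1.** These results answer the robustness question of Yi, Niu and Wei. The agreement between equilibrium and optimum fails already on the line. With $2n$ agents at $0$ and $n$ agents at $0.9$, the only nonempty pure equilibrium is full participation. Its welfare is $1.8n-1$, while $\mathrm{OPT}\ge2n-1$. Theorem 2 limits the loss for Euclidean distance, and Corollary 1 shows that no constant bound holds for a norm that does not come from an inner product.

## 3 Repeated Game

A federation might remain large without ever reaching an equilibrium, for example by cycling. In this section we show that myopic play does not rescue any non-aligned system in this way.

### 3.1 Problem Formulation

The stage game is played at $t=0,1,2,\dots$, with participant sets $\Omega^t$. The initial set is arbitrary. When $\Omega^t$ is nonempty, we write $x_t=\theta(\Omega^t)$.

Under the *myopic strategy with tolerance* $\delta'\ge0$, all agents update simultaneously. Agent $i$ opts in at stage $t+1$ if $u_i(\Omega^t)>\delta'$, opts out if $u_i(\Omega^t)<-\delta'$, and otherwise repeats its last action. Tolerance zero is the strategy of Yi, Niu and Wei. The empty set is absorbing.

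### 3.2 Myopic Strategy

By Lemma 3, replacing a large federation by a window at its model $x$ moves the model by about $S(\xi\cdot x)$. We first choose the density so that such motion cannot remain in a ball for long.

**Lemma 8.** Suppose that the system is not aligned. Then there are a density and constants $\kappa,C>0$ with the following property. If $x_0,\dots,x_n$ lie in a ball of radius $D\ge1$ and
$$|x_{t+1}-x_t-S(\xi\cdot x_t)|\le\kappa\qquad\text{for all }t<n,$$
then $n\le CD$.

*Proof.* **Case (I): some $\int_{K_\tau}g_\tau$ is nonzero.** As in the proof of Theorem 1, choose a density whose step is a nonzero constant. Then $\kappa=|S|/2$ works.

**Case (II): all these integrals vanish.** Take the wave of Lemma 6, and put $F=-J^{-1}V$ and $a=\xi\cdot F$. The function $F$ has no zero.

We first arrange that $a\not\equiv0$. Suppose that $\xi\cdot J^{-1}\hat g_\tau(\xi)$ vanished for all $\xi$ and $\tau$. Then each field $J^{-1}g_\tau\mathbf 1_{K_\tau}$ would be divergence-free, so $\operatorname{tr}(J^{-1}Dg_\tau)=0$ almost everywhere on $K_\tau$. Integrating and summing over the types would give $d=\operatorname{tr}(J^{-1}J)=0$.

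So for some $\tau$, this analytic function is nonzero on a dense set of $\xi$. Move $\xi$ slightly into that set and, if necessary, add a small multiple of $\cos\varphi$ to $h_\tau$. The drift still has no zero, and by (1) we obtain $a\not\equiv0$.

Now $a$ is a nonzero trigonometric polynomial with mean zero. It takes both signs and has finitely many zeros per period. Put $b=\frac12\min|F|$. Choose a $2\pi$-periodic set of *gates* in $\mathbb R$, finitely many per period, such that:

- $a$ is nonzero at every gate, and both signs occur among the gates;
- $F$ varies by at most $b$ between consecutive gates.

The gates cut $\mathbb R$ into half-open cells. For each cell there is a unit vector $e$ with $\langle F,e\rangle\ge b$ throughout the cell.

Take $\lambda=1+\varepsilon h$ and $\kappa=\beta\varepsilon$, where first $\beta\le b/4$ and then $\varepsilon$ are chosen small. Write $\varphi_t=\xi\cdot x_t$. By Lemma 4,
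$$|x_{t+1}-x_t-\varepsilon F(\varphi_t)|\le2\beta\varepsilon .$$
Hence $\varphi_{t+1}-\varphi_t=\varepsilon\big(a(\varphi_t)+O(\beta)\big)$. For small $\beta$ and $\varepsilon$, the sequence $\varphi_t$ can pass a gate only in the direction given by the sign of $a$ at that gate.

Each gate is therefore passed at most once. Every period contains gates of both signs, so the number of passages is bounded by a constant. While $\varphi_t$ stays in one cell, $\langle x_t,e\rangle$ increases by at least $\varepsilon b/2$ per stage. Inside a ball of radius $D$, this can last for only $O(D)$ stages. ∎

The lemma carries the model out of the densely populated region. To keep it from returning, we surround that region with groups of bounded size that capture it.

**Theorem 3.** Suppose that a system satisfies Assumption 1 and is not aligned. Then there are $\delta,c,C>0$ and arbitrarily large populations with $\mathrm{OPT}\ge cm$ that have the following property. For every initial set and every tolerance $\delta'\in[0,\delta]$, the myopic strategy has more than $C$ participants in at most $C\log m$ stages of the infinite play.

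*Proof.* Take the density and $\kappa$ from Lemma 8. Fix a type $\sigma$, and choose $b>0$ such that $\ell_\sigma<r_\sigma/2$ on $B(0,b)$. Take $\delta\le\min\{\frac12,r_\sigma/4\}$ and $\eta$ from Lemma 3.

Lemma 1 gives two facts about any trajectory.

- **(F1)** If $\Omega^{t+1}\ne\emptyset$, then its members and its model $x_{t+1}$ lie in $B(x_t,R)$. This follows from parts (c) and (a).
- **(F2)** If $|\Omega^t|\ge k_\delta$, then $\Omega^{t+1}$ is a $2\delta$-window at $x_t$. This follows from parts (c) and (d).

**The population.** Start from $\mathcal P(\eta,D)$. Let $Y$ be a maximal $b$-separated subset of the shell
$$Z=\{y:D+3R\le|y|\le D+4R\}.$$
Every point of $Z$ is within $b$ of $Y$. Color $Y$ with colors $1,\dots,\bar\jmath$ so that points of the same color are more than $2R$ apart. A greedy coloring does this with $\bar\jmath$ independent of $D$.

Starting from $n_0$ in (P2), choose integers
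$$n_j\ge\max\Big\{k_\delta,\ \frac{2RL}{\alpha b}\,(n_0+\dots+n_{j-1})\Big\},\qquad j=1,\dots,\bar\jmath,$$
independently of $D$. At each point of color $j$, add $n_j$ agents of type $\sigma$, and call this group an *anchor*. The anchors add only $O(D^d)$ agents. Thus $m=\Theta(e^{\eta D})$ and $\mathrm{OPT}\ge cm$ still hold.

Put $C_*=n_0+\dots+n_{\bar\jmath}$. A ball of radius $R$ that misses $B(0,D)$ contains at most $C_*$ agents. This applies to every ball of radius $R$ that contains an anchor.

Let $t_0\ge1$ be the first positive stage with more than $C_*$ participants. If there is none, we are done. By (F1), $\Omega^{t_0}$ contains no anchor agent, and $|x_{t_0}|\le D+2R$. Identical agents with the same current action make the same decision. Hence each anchor enters and leaves as a whole from stage $t_0$ onward.

**Reaching an anchor.** Suppose that $\Omega^t$ contains no anchor, $|\Omega^t|\ge k_\delta$ and $|x_t|\le D+4R$. These conditions hold at $t_0$.

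If $x_t\in Z$, then (F2) shows that $\Omega^{t+1}$ contains an anchor. So if $\Omega^{t+1}$ contains no anchor, then $|x_t|<D+3R$, and $\Omega^{t+1}$ is a $2\delta$-window at $x_t$ in $\mathcal P(\eta,D)$. Lemma 3 and (F1) then give
$$|\Omega^{t+1}|\ge k_\delta,\qquad|x_{t+1}|\le D+4R,\qquad|x_{t+1}-x_t-S(\xi\cdot x_t)|\le\kappa .$$
By Lemma 8, this can repeat only $O(D)$ times. An anchor therefore joins within $O(D)=O(\log m)$ stages after $t_0$.

**Staying with an anchor.** Suppose that $t\ge t_0$ and that $\Omega^t$ contains an anchor. By (F1), it contains at most one anchor of each color. Let $j$ be the largest color present, and let $y$ be the location of that anchor. There are at most $n_0+\dots+n_{j-1}$ other participants, all within $2R$ of $y$. Lemma 1(a) gives
$$|x_t-y|\le\frac{2RL\,(n_0+\dots+n_{j-1})}{\alpha n_j}\le b .$$
Since $|\Omega^t|\ge n_j\ge k_\delta$, fact (F2) shows that this anchor also belongs to $\Omega^{t+1}$.

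By induction, every later state contains an anchor and so has at most $C_*$ members. The only stages that can have more participants are stage $0$ and the $O(\log m)$ stages starting at $t_0$. ∎

**Initialization does not help.** Theorem 3 applies even when play starts from a social optimum. On these populations, the long-run average welfare is at most a constant, while the optimum grows linearly with $m$.

**Aligned systems.** For any fixed positive tolerance, the set in Theorem 1(1) is a fixed point of the myopic strategy once $\mathrm{OPT}$ is large. The equilibrium of Theorem 2 is a fixed point even at tolerance zero. For small positive tolerances, alignment thus also decides whether a well-initialized federation can keep a constant fraction of a large optimum on every population.

**Scope.** The negative results concern worst-case populations, which are built for the given system. Their constants may be poor when the system is close to aligned. We make no claim about equilibria of the repeated game that use history-dependent rewards or punishments.

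## 4 Conclusion

For a single federation with free entry and exit, and under Assumption 1, the worst-case efficiency of the best equilibrium is determined by the client updates on the acceptance regions. The optimum is asymptotically attainable exactly when those updates are the loss gradients, up to a common matrix. A constant fraction is attainable exactly when they are gradients of functions that vanish on the acceptance boundaries, again up to a common matrix. Every other system admits populations on which participation falls to a constant, both in equilibrium and under myopic play. In least squares, this gives an incentive reason to remove the bias caused by local steps.

Natural next steps are to treat several competing federations, losses that are not translates of finitely many shapes, and aggregators such as medians that are not strongly monotone.
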